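# The Price of Prediction-Conditional Coverage: How Far Split Isotonic Conformal Inference Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split isotonic conformal prediction guarantees coverage conditional on the calibrated prediction it reports, at the cost of dividing the calibration sample between two tasks. We determine how much of this cost can be avoided. Let $a$ and $b$ be the relative excess mean squared errors of the point prediction and of the realized coverage. With finitely many strata, splitting gives $ab=1$. We prove that every consistent procedure with the same finite-sample guarantee satisfies $ab\ge\Theta_0^2\rho^2$. Here $\rho$ is the correlation between the response and its coverage indicator, and $\Theta_0=0.5901\ldots$ is the de Gennes constant of surface superconductivity. A split-free procedure, as cheap as the split one, shows that the constant is sharp. For continuous scores, staying within $\varepsilon\lesssim n^{-1/3}$ of the full-sample isotonic fit forces one-sided bounds to have coverage error of order at least $n^{-2/3}/\varepsilon$. Finally, requiring validity only for i.i.d. data, rather than for exchangeable data, lowers the optimal $b$ from order $1/a$ to order $\log(1/a)$.

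## 1 Introduction

When a model is used to screen compounds or patients, its predicted value decides which cases receive attention. A prediction set should remain reliable after such a decision. If $T$ is the reported prediction and $\widehat C$ the reported set, coverage survives every selection rule based on $T$ exactly when

$$
\text{Prediction-Conditional Validity:}\qquad \mathbb P\bigl(Y_{n+1}\in\widehat C\mid T\bigr)\ge1-\alpha\quad\text{a.s.}\tag{1}
$$

Bensimon et al. (2026) obtain (1) for all exchangeable data with Split Isotonic Conformal Prediction (sICP). One part of the calibration sample is used to compute $T$ by isotonic regression. The other supplies a conformal quantile within the level set of $T$. Their selection procedure uses the same split. They identify the resulting loss of efficiency as a limitation, and show by example that a natural split-free selection procedure, Full SC-CS, loses its conditional guarantees.

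Could a better procedure use the whole sample for both tasks? We show that splitting can be improved substantially, but that its cost cannot in general be removed. Table 1 summarizes the trade-off between the relative excess risk $a$ of the point prediction and the relative excess risk $b$ of the realized coverage. Full efficiency in both tasks would be $a=b=0$.

**Table 1.** *Trade-offs with finitely many strata. The correlation $\rho$ is defined in Section 3 and is nonzero in the last row.*

| Procedures | Trade-off |
|---|---|
| sICP, any split ratio | $ab=1$ |
| Equality in (1) for exchangeable data | $ab\ge\rho^2$ |
| (1) for exchangeable data | $\inf ab=\Theta_0^2\rho^2\approx0.348\rho^2$ |
| (1) for i.i.d. data only | $\inf b\asymp\log(1/a)$ as $a\to0$ |

**Contributions.**

- **A sharp lower bound.** We prove $ab\ge\Theta_0^2\rho^2$ (Theorem 1). The procedure may be randomized and asymmetric, and need not be conformal.
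- **A matching construction.** Jittered conformal prediction satisfies (1) in finite samples without splitting (Theorem 2), and comes arbitrarily close to every point of the bound (Theorem 3).
- **Continuous scores.** A related obstruction holds for the nonparametric isotonic fit (Theorem 4). In particular, no consistent $p$-values are superuniform conditional on the stratum labels of Full SC-CS (Corollary 1).
- **The role of exchangeability.** Under i.i.d. validity the cost persists but is exponentially smaller (Theorem 5).

## 2 Background and Related Works

### 2.1 Prediction-Conditional Coverage

Let $f$ be a fixed base predictor, let $S_i=f(X_i)$, and suppose $Y_i\in[0,1]$. A *procedure* computes $T\in\mathbb R$ and $\widehat C\subseteq\mathbb R$ measurably from $\mathcal D=((S_i,Y_i))_{i\le n}$, the test score $S_{n+1}$ and an independent seed $U$. We call it:

- *valid* if (1) holds for every $n$ and every exchangeable law of the $n+1$ observations;
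- *exact* if (1) holds with equality for all these laws;
- *i.i.d.-valid* if (1) holds for every $n$ and every i.i.d. law.

Theorem 1 of Bensimon et al. (2026) states that sICP is valid. Self-Calibrating Conformal Prediction (van der Laan and Alaa, 2024) avoids splitting by conditioning on a Venn–Abers oracle prediction (Vovk and Petej, 2014). That prediction depends on $Y_{n+1}$, as does the one in the transductive variant of sICP. Our bounds concern predictions that can be reported before the response is seen.

### 2.2 Lower Bounds in Conformal Prediction

The classical impossibility results concern conditioning on the covariates (Vovk, 2012; Barber et al., 2021). They pose no obstacle when there are finitely many strata of fixed probability. Liang et al. (2026) give lower bounds on the rate of the training-conditional coverage error. Our obstruction instead comes from the dependence of $T$ on the calibration responses. To our knowledge, no joint lower bound for the two tasks under (1) was known.

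### 2.3 Randomization in Place of Splitting

The idea that conditioning and added noise can improve on splitting comes from selective inference (Fithian et al., 2014; Tian and Taylor, 2018; Leiner et al., 2025). Cho and Awan (2026) and Wu et al. (2026) use differential privacy to reuse data in conformal prediction, with bounds on marginal coverage.

Our validity proof follows a known principle: condition on a randomized statistic and reweight the observations (Tibshirani et al., 2019; Hore and Barber, 2025; Barber and Tibshirani, 2025). What we add is the risk calculation, the optimal noise law, and the proof that no other procedure does better.

## 3 The Cost of Conditioning on a Calibrated Prediction

We begin with finitely many strata, where constants can be identified. Write $P_s$ for the law of $Y$ given $S=s$ under $P$, and $\mu_s,\sigma_s^2$ for its mean and variance. Throughout, $\beta=1-\alpha\in(0,1)$.

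**Assumption 1.** *The score takes the values $1,\dots,K$ with probabilities $p_s>0$. Each $P_s$ has a bounded density, and $\mu_1<\dots<\mu_K$.*

Outside an event of exponentially small probability, the isotonic level sets are then the $K$ score values, and the isotonic fit consists of their sample means.

Under i.i.d. sampling from $Q$, the *coverage error* is $\Delta=Q_{S_{n+1}}(\widehat C)-\beta$. We use local minimax risks, which prevent a procedure from benefiting by guessing $P$. Let $\mathcal Q_n(c)$ contain the laws $Q$ that have the same score distribution as $P$ and satisfy $|dQ/dP-1|\le c/\sqrt n$. Define the *excess risks* $a_s,b_s$ by

$$
\begin{aligned}
1+a_s&=\sup_{c>0}\limsup_{n\to\infty}\sup_{Q\in\mathcal Q_n(c)}\frac{np_s}{\sigma_s^2}\,\mathbb E_Q\bigl[(T-\mu_s(Q))^2\mid S_{n+1}=s\bigr],\\
1+b_s&=\sup_{c>0}\limsup_{n\to\infty}\sup_{Q\in\mathcal Q_n(c)}\frac{np_s}{\alpha\beta}\,\mathbb E_Q\bigl[\Delta^2\mid S_{n+1}=s\bigr].
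\end{aligned}
$$

The stratum mean and an empirical quantile, both computed from the whole sample, give $a_s=b_s=0$.

Now let sICP fit its calibrator on a fraction $\lambda\in(0,1)$ of the sample. Then $1+a_s=1/\lambda$. Given the fit and $M$ remaining observations in the stratum, its coverage has law $\mathrm{Beta}(k,M+1-k)$ with $k=\lceil\beta(M+1)\rceil$. Hence $1+b_s=1/(1-\lambda)$, and $a_sb_s=1$.

A procedure is *consistent* at $P$ if there are jointly measurable sets $C_s$ with $P_s(C_s)=\beta$ and

$$P_{S_{n+1}}\bigl(\widehat C\,\triangle\,C_{S_{n+1}}\bigr)\to0\quad\text{in probability.}$$

Under Assumption 1, consistency is automatic for intervals centered at $T$, and for half-lines of fixed orientation, once $T-\mu_{S_{n+1}}$ and $\Delta$ tend to zero in probability. Indeed, after a vanishing shift such a set is nested with its limit. For a consistent procedure, put

$$\rho_s=\operatorname{Corr}\bigl(Y,\mathbf 1\{Y\in C_s\}\mid S=s\bigr).$$

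### 3.1 The Lower Bound

We use the following fact (Dauge and Helffer, 1993; Fournais and Helffer, 2010, Section 3.2). The numerical value is from Bonnaillie-Noël (2012).

**Fact (de Gennes constant).** *Consider the lowest eigenvalue of $-d^2/dx^2+x^2$ on $(-\xi,\infty)$ with a Neumann condition at $-\xi$. Its minimum over $\xi\in\mathbb R$ is $\Theta_0=0.590106\ldots$, attained at $\xi_0=\sqrt{\Theta_0}$. The corresponding $L^2$-normalized eigenfunction $\varphi$ is smooth and positive on $[-\xi_0,\infty)$, and $\varphi,\varphi'$ decay faster than any power.*

Our main result is proved in Appendix A.2.

**Theorem 1 (Lower bound).** *Under Assumption 1, every valid, consistent procedure with finite excess risks satisfies $a_s,b_s\ge0$ and*

$$a_sb_s\ \ge\ \Theta_0^2\rho_s^2\qquad(s=1,\dots,K).$$

*If the procedure is exact, then $a_sb_s\ge\rho_s^2$.*

**Remark (origin of the constant).** Suppose $T$ is a mean of $M$ responses plus noise $\zeta/\sqrt M$, where $\zeta$ has density $\kappa$. Given the unordered $M+1$ responses, $T$ carries information about which one was left out. This shifts coverage by an amount proportional to $\rho_s(\log\kappa)'(\zeta)/\sqrt M$.

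An exact procedure must correct shifts of both signs. This leads to the product of variance and Fisher information, and so to Heisenberg's inequality (Stam, 1959). Under (1), only downward shifts need correcting. The density may therefore rise abruptly on one side at no cost, which produces the Neumann condition.

## 4 Jittered Conformal Prediction

We now construct a procedure that matches Theorem 1. Call a positive density $\kappa$ on $\mathbb R$ *admissible* if it has a finite second moment and $\psi=(\log\kappa)'$ is bounded and $L$-Lipschitz for some $L$. Let $V(u)=|u|$ for centered intervals, or $V(u)=\pm u$ for one-sided bounds.

**Algorithm 1 (Jittered conformal prediction).**

1. Let $I=\{i\le n:S_i=S_{n+1}\}$ and $M=|I|$. If $M=0$, return $T=1/2$ and $\widehat C=\mathbb R$.
2. Draw $\zeta\sim\kappa$ and set $T=M^{-1}\sum_{i\in I}Y_i+\zeta/\sqrt M$.
3. For $i\in I$, set $V_i=V(Y_i-T)$ and $u_i=\exp\{\psi(\zeta)Y_i/\sqrt M\}$. Set $u_*=\max\{1,e^{\psi(\zeta)/\sqrt M}\}$.
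4. Let $q_0$ be the $\lceil\beta M\rceil$-th smallest $V_i$. With $\inf\emptyset=\infty$, let
$$q_1=\inf\Bigl\{q:\ \sum_{i\in I}u_i\mathbf 1\{V_i\le q\}\ge\beta e^{L/M}\Bigl(u_*+\sum_{i\in I}u_i\Bigr)\Bigr\}.$$
5. Return $T$ and $\widehat C=\{y:V(y-T)\le\max(q_0,q_1)\}$.

Every observation in the stratum serves both tasks. As for sICP, the cost per test point is $O(M\log M)$.

### 4.1 Theoretical Results for Jittered Conformal Prediction

The next two theorems are proved in Appendices A.3 and A.4.

**Theorem 2 (Finite-sample validity).** *Algorithm 1 is valid for every admissible $\kappa$.*

**Theorem 3 (Risk and sharpness).** *Under Assumption 1, Algorithm 1 is consistent, and*

$$a_s=\frac{\mathbb E\zeta^2}{\sigma_s^2},\qquad b_s=\sigma_s^2\,\mathbb E\bigl[(-\rho_s\psi(\zeta))_+^2\bigr].$$

*For each $\eta>0$ there is an admissible $\kappa$, not depending on $P$, such that $a_sb_s\le(\Theta_0^2+\eta)\rho_s^2$ whenever $\rho_s\ge0$. Its reflection does the same whenever $\rho_s\le0$. Rescaling $\zeta$ gives any prescribed $a_s>0$ and preserves the product.*

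Only the sign of $\rho_s$ is needed to orient the noise. For one-sided bounds this sign is known, and $\rho_s\ne0$.

**Example.** For uniform responses and a one-sided 90% bound, $\rho_s^2=3\alpha\beta=0.27$. An equal split doubles both risks. The best possible common factor is $1+\Theta_0\sqrt{0.27}\approx1.31$.

For symmetric responses and centered intervals, $\rho_s=0$. Algorithm 1 then has $b_s=0$ with $a_s$ arbitrarily small, so essentially the whole cost of splitting is avoidable.

## 5 From Finitely Many Strata to Continuous Scores

With continuous scores, the level sets themselves depend on the responses.

**Assumption 2.** *The score is uniform on $[0,1]$. For some $c_0>0$, all difference quotients of $\theta(s)=\mathbb E[Y\mid S=s]$ lie in $[c_0,1/c_0]$, and each $P_s$ is atomless with variance at least $c_0$.*

Let $\hat\theta:[0,1]\to[0,1]$ be any nondecreasing least-squares fit to all of $\mathcal D$. The following results are proved in Appendix A.5.

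**Theorem 4 (Continuous scores).** *Under Assumption 2, consider a valid, consistent procedure for which $\gamma(s)=\operatorname{Cov}(Y,\mathbf 1\{Y\in C_s\}\mid S=s)$ has constant sign and is bounded away from zero. If $T-\hat\theta(S_{n+1})=O_P(\varepsilon_n)$, where $0<\varepsilon_n=O(n^{-1/3})$, then*

$$\liminf_{n\to\infty}\ n^{2/3}\,\varepsilon_n\,(\mathbb E\Delta^2)^{1/2}>0.$$

Thus a prediction within $o_P(n^{-1/3})$ of the full-sample fit makes the cube-root rate unattainable for the coverage error. The condition on $\gamma$ always holds for one-sided bounds. The appendix also shows that the bound is attained in order at $\varepsilon_n=n^{-1/3}$ in location models.

The selection theory of Bensimon et al. (2026) starts from an oracle $p$-value that is superuniform given the calibrated prediction. Their counterexamples for Full SC-CS concern one particular $p$-value and $n=1$. The next result shows that no consistent choice of $p$-value restores superuniformity. Write $F_s$ for the distribution function of $P_s$.

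**Corollary 1.** *Let $T$ be $\hat\theta(S_{n+1})$, or the fitted value at $S_{n+1}$ after refitting with an imputed response $c\in[0,1]$, as in Full SC-CS. Let $p_n(\cdot)$ be computed from $(\mathcal D,S_{n+1},U)$. Suppose $p_n(Y_{n+1})$ is superuniform given $T$ for every $n$ and every exchangeable law. Then, at every $P$ satisfying Assumption 2, $p_n(Y_{n+1})-F_{S_{n+1}}(Y_{n+1})$ fails to converge to zero in probability.*

## 6 From Exchangeability to Independence

For marginal coverage, only limited gains are available from assuming i.i.d. rather than exchangeable data (Vovk, 2025). For the present trade-off the gain is exponential. The proof is in Appendix A.6.

**Theorem 5 (I.i.d. validity).** *Suppose Assumption 1 holds.*

*(a) Every i.i.d.-valid, consistent procedure with finite excess risks and $\rho_s\ne0$ has $a_s>0$ and*

$$1+b_s\ge\frac{\rho_s^2}{5000}\log\frac1{a_s}.$$

*(b) For each $V$ in Section 4 and each $\eta\in(0,1)$, there is an i.i.d.-valid procedure, consistent for the same sets as Algorithm 1, with*

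$$a_s\le\frac{3\eta}{\sigma_s^2},\qquad 1+b_s\le\frac4{\alpha\beta}\Bigl(1+\sqrt{\log(77\eta^{-3/2})}\Bigr)^2.$$

## 7 Conclusion

With finitely many strata, the product of excess risks in split isotonic conformal prediction can be lowered from $1$ to $\Theta_0^2\rho^2$, and no further, while keeping its finite-sample guarantee. For one-sided bounds this product is always positive.

For continuous scores we have a lower bound on rates only. Its sharp constant, and whether it is attained when $\varepsilon_n=o(n^{-1/3})$, remain open. Our bounds apply to coverage and to superuniform $p$-values. They do not settle the cost of false discovery rate control at one fixed threshold.

## A Proofs

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. The DKW inequality (Massart, 1990) states that the empirical distribution function of $M$ i.i.d. observations satisfies $\mathbb P(\sqrt M\sup|F_M-F|>x)\le2e^{-2x^2}$.

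### A.1 Two Lemmas

**Lemma 1.** *Let the data be i.i.d., and let $\mathcal B$ be the multiset of all $n+1$ observations. For a valid procedure and any bounded measurable $g\ge0$,*

$$\mathbb E\bigl[(\mathbf 1\{Y_{n+1}\in\widehat C\}-\beta)\,g(T,\mathcal B)\bigr]\ge0.$$

*For an exact procedure, equality holds for every bounded measurable $g$.*

*Proof.* Given $\mathcal B$, the data are a uniformly random ordering of a fixed multiset. Apply (1) to this exchangeable law and average over $\mathcal B$. ∎

**Lemma 2.** *Let $\eta>0$.*

*(a) There is a compactly supported $w\ge0$ with Lipschitz derivative such that $w'(x)-w(x)^2+x^2\ge\Theta_0-\eta$ for all $x$. If $w$ may change sign, $\Theta_0$ can be replaced by $1$.*

*(b) There is an admissible $\kappa$ with $\mathbb E\zeta^2\cdot\mathbb E(-\psi(\zeta))_+^2\le\Theta_0^2+\eta$.*

*Proof.* We have $\varphi''=(x^2-\xi_0^2)\varphi$ and $\varphi'(-\xi_0)=0$. So $\varphi$ is concave and nonincreasing on $[-\xi_0,\xi_0]$. On $[\xi_0,\infty)$ it is convex and tends to zero, so it is nonincreasing there too.

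Set $w_0=-\varphi'/\varphi\ge0$ on $[-\xi_0,\infty)$, and $w_0=0$ elsewhere. On that half-line,

$$w_0'=w_0^2+\Theta_0-x^2.\tag{2}$$

Both $w_0$ and $w_0'$ vanish at $-\xi_0$, so $w_0'$ is locally Lipschitz on $\mathbb R$. Since $x^2\ge\Theta_0$ for $x\le-\xi_0$, we have $w_0'-w_0^2+x^2\ge\Theta_0$ everywhere.

(a) For $N\ge1$, put $\vartheta(x)=\frac\pi2\min\{1,(|x|/N-1)_+\}$, $\chi=\cos^2\vartheta$ and $w=\chi w_0$. Then $w'$ is Lipschitz, and away from the kinks of $\vartheta$,

$$w'-w^2+x^2=\chi(w_0'-w_0^2+x^2)+(1-\chi)x^2+(w_0\sin\vartheta\cos\vartheta-\vartheta')^2-\vartheta'^2.$$

Since $x^2\ge1$ wherever $\chi<1$, this is at least $\Theta_0-\pi^2/(4N^2)$. The bound extends to the kinks by continuity. Take $N$ large. For the signed version, replace $w_0(x)$ by $x$.

(b) First, $w_0>1$ on $[2,\infty)$, since otherwise (2) would drive $w_0$ below zero. For $k\ge2$, define the bounded Lipschitz function

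$$\psi_k(x)=\begin{cases}k\min\{1,-\xi_0-x\},&x<-\xi_0,\\-2w_0(\min\{x,k\}),&x\ge-\xi_0.\end{cases}$$

Let $\tilde\kappa_k$ have logarithmic derivative $\psi_k$ and equal $\varphi^2$ on $[-\xi_0,k]$.

On $(-\infty,-\xi_0)$ we have $\psi_k\ge0$, and the integral of $(1+x^2)\tilde\kappa_k$ tends to zero by dominated convergence. On $(k,\infty)$ that integral is $O(k^2\varphi(k)^2)\to0$, and the integral of $\psi_k^2\tilde\kappa_k$ is $2|\varphi(k)\varphi'(k)|\to0$. After normalizing $\tilde\kappa_k$, the product in (b) therefore tends to

$$4\int x^2\varphi^2\int\varphi'^2\le\Bigl(\int(x^2\varphi^2+\varphi'^2)\Bigr)^2=\Theta_0^2.\qquad∎$$

### A.2 Proof of Theorem 1

Fix $s$, drop it from $a_s,b_s,\rho_s,\mu_s,\sigma_s$, and put $m=np_s$. Define

$$h_1=\frac{Y-\mu}{\sigma}\mathbf 1\{S=s\},\qquad h_2=\frac{\mathbf 1\{Y\in C_s\}-\beta}{\sqrt{\alpha\beta}}\mathbf 1\{S=s\},\qquad H_j=\frac1{\sqrt m}\sum_{i\le j}h_1(S_i,Y_i).$$

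Fix $c>0$. For $t\in[-c,c]^2$ and large $n$, let $dQ_t=(1+t\cdot h/\sqrt m)\,dP$. These laws lie in $\mathcal Q_n(c')$ for a fixed $c'$.

Draw $t_1,t_2$ independently from the density $c^{-1}\cos^2(\pi x/2c)$ on $[-c,c]$, whose Fisher information is $\pi^2/c^2$. Then draw the data from $Q_t$. The likelihood ratio $dQ_t^n/dP^n$ has second moment at most $e^{4c^2}$, so consistency holds uniformly in $t$.

Let $T,\widehat C$ denote the outputs at $S_{n+1}=s$, unless stated otherwise, and put

$$A=\frac{\sqrt m\,(T-\mu_s(Q_t))}\sigma,\qquad B=\frac{\sqrt m\,\Delta}{\sqrt{\alpha\beta}},\qquad Z=\frac{\sqrt m\,(T-\mu)}\sigma-H_n.$$

Since $\mu_s(Q_t)=\mu+\sigma(t_1+\rho t_2)/\sqrt m$, we have $Z=A-G$, where $G=H_n-\mathbb E[H_n\mid t]$. Note that $Z$ is a function of $(\mathcal D,U)$ alone.

**Step 1: isolating the excess risks.** We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Let $J_k$ be the derivative in $t_k$ of the logarithm of the joint density of $(t,\mathcal D)$. It is the prior score plus the conditionally centered sum $\sum_{i\le n}\frac{h_k}{\sqrt m+t\cdot h}(S_i,Y_i)$. Therefore

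$$\mathbb EJ_k^2=1+\pi^2/c^2+o(1),\qquad\|J_1-G\|\le\pi/c+o(1).$$

The second bound holds because, for $k=1$, the sum differs from $G$ by $n$ conditionally independent centered terms of size $O(1/n)$.

The prior vanishes on the boundary. Hence $\mathbb E[J_kF]=-\mathbb E[\partial_{t_k}F]$ whenever $F(t,\mathcal D,U)$ is affine in $t$ with square-integrable coefficients. Here

$$\partial_{t_1}A=-1,\qquad\partial_{t_2}B=(\alpha\beta)^{-1/2}\int_{\widehat C}h_2\,dP_s,$$

and the latter is bounded and tends to $1$ in probability. Thus $\mathbb E[J_1A]=1$ and $\mathbb E[J_2B]\to-1$.

By definition, $\mathbb EA^2\le1+a+o(1)$ and $\mathbb EB^2\le1+b+o(1)$. Expanding squares gives

$$\|A-J_1\|^2\le a+\pi^2/c^2+o(1),\qquad\|B+J_2\|^2\le b+\pi^2/c^2+o(1).\tag{3}$$

Since $c$ is arbitrary, $a,b\ge0$. The triangle inequality also gives

$$\|Z\|\le\sqrt a+2\pi/c+o(1).\tag{4}$$

This step has not used validity.

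**Step 2: using validity.** We may assume $\rho\ne0$. Fix $\tau\ne0$ with the sign of $\rho$, and take $w$ from Lemma 2(a). Given $t$, apply Lemma 1 with

$$g(T,\mathcal B)=w\left(\frac{\sqrt m\,(T-\mu)/\sigma-H_{n+1}}\tau\right).$$

First consider a test score $s'\ne s$. Then $g\ne0$ requires $T-\mu-\sigma H_{n+1}/\sqrt m=O(n^{-1/2})$. But $T-\mu_{s'}$ and $H_{n+1}/\sqrt m$ both have second moment $O(1/n)$, and $\mu_{s'}\ne\mu$. By Chebyshev's inequality, these strata contribute $O(1/n)$.

On $S_{n+1}=s$, Taylor's theorem gives, with a uniform remainder,

$$g=w(Z/\tau)-\frac{h_1(s,Y_{n+1})}{\tau\sqrt m}\,w'(Z/\tau)+O(1/n).$$

Now integrate out $Y_{n+1}$. The integral $\int(\mathbf 1_{\widehat C}-\beta)h_1\,dQ_{t,s}$ is bounded and tends in probability to $\rho\sqrt{\alpha\beta}$. Multiplying by $\sqrt{m/(\alpha\beta)}$ yields

$$\mathbb E[B\,w(Z/\tau)]\ge\lambda\,\mathbb E\,w'(Z/\tau)-o(1),\qquad\lambda=\rho/\tau>0.\tag{5}$$

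**Step 3: optimizing.** Since $Z$ does not depend on $t$, we have $\mathbb E[J_2w(Z/\tau)]=0$. So (5) also holds with $R=B+J_2$ in place of $B$. Using $Rw\le R^2/(4\lambda)+\lambda w^2$ and Lemma 2(a),

$$\frac{\mathbb ER^2}{4\lambda^2}\ge\mathbb E\bigl[(w'-w^2)(Z/\tau)\bigr]-o(1)\ge\Theta_0-\eta-\frac{\mathbb EZ^2}{\tau^2}-o(1).$$

Insert (3) and (4). Let $n\to\infty$, then $c\to\infty$ and $\eta\to0$. We obtain

$$\frac{\tau^2b}{4\rho^2}+\frac a{\tau^2}\ge\Theta_0.$$

The infimum of the left side over $\tau$ is $\sqrt{ab}/|\rho|$, which proves the first claim. For an exact procedure, Lemma 1 permits the signed $w$ of Lemma 2(a), and $\Theta_0$ becomes $1$. ∎

### A.3 Proof of Theorem 2

The case $M=0$ is trivial. Otherwise, condition on $S_1,\dots,S_{n+1}$ and on the multiset of responses indexed by $I^+=I\cup\{n+1\}$. By exchangeability, the test response is a uniform draw from this multiset.

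If the element $Y_i$ is drawn, then $T$ has density $\sqrt M\kappa(\sqrt M(\,\cdot-\bar Y_{-i}))$, where $\bar Y_{-i}$ is the mean of the other $M$ elements. Given $T$ as well, the element $Y_i$ therefore has probability proportional to

$$\omega_i=\kappa\bigl(\sqrt M(T-\bar Y_{-i})\bigr)=\kappa\bigl(\zeta+(Y_i-Y_{n+1})/\sqrt M\bigr).$$

Let $q^*$ be the lower $\beta$-quantile of the values $V(Y_i-T)$, $i\in I^+$, under these weights. It is determined by the conditioning variables. Hence $V(Y_{n+1}-T)\le q^*$ with conditional probability at least $\beta$.

It remains to show $q^*\le q_1$. Since $|Y_i-Y_{n+1}|\le1$, Taylor's theorem gives $\omega_i\propto\exp\{\psi(\zeta)Y_i/\sqrt M+\delta_i\}$ with $|\delta_i|\le L/(2M)$. If $q_1<\infty$, the normalized weight of the scores not exceeding $q_1$ is therefore at least

$$e^{-L/M}\,\frac{\sum_{i\in I}u_i\mathbf 1\{V_i\le q_1\}}{u_*+\sum_{i\in I}u_i}\ge\beta.$$

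Thus $q^*\le q_1$, and the tower property gives (1). ∎

### A.4 Proof of Theorem 3

Fix $s$, $c$ and any sequence $Q=Q^{(n)}\in\mathcal Q_n(c)$. Outside an event of probability $o(1/n)$, we have $|M/(np_s)-1|\le n^{-1/4}$. Both unnormalized risks are bounded given $M$, so it suffices to condition on an arbitrary sequence of such counts.

The conditional mean squared error of $T$ is $(\sigma_s^2(Q)+\mathbb E\zeta^2)/M$. This gives the formula for $a_s$.

Let $\mathbb Q_M$ be the empirical law of the responses in the stratum, and let $E_j=\{y:V(y-T)\le q_j\}$ for $j=0,1$. The scores $V_i$ are almost surely distinct, so $\mathbb Q_M(E_0)=\beta+O(1/M)$.

Since $\psi$ is bounded, $u_i=1+\psi(\zeta)Y_i/\sqrt M+O(1/M)$ uniformly. For large $M$, $q_1$ is finite, and its minimality gives $\sum_{i\in I}u_i(\mathbf 1\{Y_i\in E_1\}-\beta)=O(1)$. Therefore

$$\sqrt M\bigl(\mathbb Q_M(E_1)-\beta\bigr)=-\psi(\zeta)\hat\gamma+O(M^{-1/2}),\qquad\hat\gamma=\int y\,(\mathbf 1_{E_1}-\beta)\,d\mathbb Q_M.$$

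The sets $E_0,E_1$ are nested and $\widehat C$ is the larger one, so

$$\sqrt M\bigl(\mathbb Q_M(\widehat C)-\beta\bigr)=(-\psi(\zeta)\hat\gamma)_++O(M^{-1/2}).\tag{6}$$

The right side is uniformly bounded.

By DKW, $P_s(E_j)\to\beta$ in probability. Also $T\to\mu_s$. The nesting argument of Section 3 gives $P_s(E_j\triangle C_s)\to0$, where $C_s$ is a sublevel set of $V(\cdot-\mu_s)$ with mass $\beta$. This proves consistency. Each $E_j\triangle C_s$ is a union of at most two intervals, so its empirical mass also vanishes. Hence $\hat\gamma\to\gamma:=\rho_s\sigma_s\sqrt{\alpha\beta}$ in probability.

After the probability integral transform, $\sqrt M(\mathbb Q_M-Q_s)$ is the uniform empirical process. Its asymptotic equicontinuity and (6) give

$$\sqrt M\,\Delta=\sqrt M\,(Q_s-\mathbb Q_M)(C_s)+(-\gamma\psi(\zeta))_++o_P(1).$$

The first term is independent of $\zeta$ and converges in law to $N(0,\alpha\beta)$. By DKW and (6), $M\Delta^2$ is uniformly integrable. Thus $M\,\mathbb E[\Delta^2\mid M]\to\alpha\beta+\mathbb E(-\gamma\psi(\zeta))_+^2$, which is the formula for $b_s$.

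The remaining claims follow from Lemma 2(b), because multiplying $\zeta$ by a nonzero constant divides $\psi(\zeta)$ by that constant. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

Write $(S,Y)=(S_{n+1},Y_{n+1})$ and $h=n^{-1/3}$. For $j\in\{n,n+1\}$, define

$$\Lambda_j(u)=\max_{x\in\mathbb R}\sum_{i\le j}(Y_i-u)\mathbf 1\{S_i>x\}.$$

The optimality conditions for isotonic regression say that the residuals have a nonpositive sum over every upper set $\{i:S_i>x\}$, and sum to zero over every level set. Therefore

$$\Lambda_n(u)=\sum_{i\le n}(\hat\theta(S_i)-u)_+.\tag{7}$$

Moreover, a maximizing upper set contains every point with fitted value above $u$, and no point with fitted value below $u$. The same statements hold for the fit to $n+1$ points.

Let $\ell_-(u)$ be the maximum over $k\ge0$ of the sum of $Y_i-u$ over the $k$ nearest calibration points to the left of $S$. Define $\ell_+(u)$ in the same way, using $u-Y_i$ on the right. The function $d=\ell_--\ell_+$ is continuous and nonincreasing. Separating the upper sets according to whether they contain $S$ gives

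$$\Lambda_{n+1}(u)-\Lambda_n(u)=(d(u)+Y-u)_+-d(u)_+.\tag{8}$$

The next lemma uses the usual cube-root localization for isotonic regression (Groeneboom and Jongbloed, 2014).

**Lemma 3.** *We have $\hat\theta(S)-\theta(S)=O_P(h)$. There are also random $k_n>0$ with $1/k_n=O_P(h^2)$ such that, with probability tending to one,*

$$d(\hat\theta(S))=0\quad\text{and}\quad|d(u)|\ge k_n|u-\hat\theta(S)|\ \text{ for all }u.$$

*Proof.* Given the scores, the errors $e_i=Y_i-\theta(S_i)$ are independent and centered. Each has variance at least $c_0$ and lies in an interval of length one. For fixed $x>0$, with probability tending to one, each side of $S$ has at least $\lceil xh^{-2}\rceil$ points within distance $2xh$. When both sides contain a point, $d$ has a zero $u^*\in[0,1]$. Put $u_0=\theta(S)$.

*Location of the zero.* To the left of $S$ we have $\theta(S_i)\le u_0$. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give $\mathbb P(\ell_-(u_0+Nh)\ge1/h)\le e^{-8N}$ for $N>0$. The first $\lceil h^{-2}\rceil$ points on the right give $\ell_+(u_0+Nh)\ge N/h-O_P(1/h)$, with a remainder not depending on $N$. For large $N$, therefore, $d(u_0+Nh)<0$ with probability close to one. The other side is symmetric, so $u^*-u_0=O_P(h)$.

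*Size of the maxima.* Over the first $\lceil xh^{-2}\rceil$ points on either side, the sum of $|\theta(S_i)-u_0|$ is at most $3x^2/(c_0h)$ with probability tending to one. By the invariance principle, the maximal partial sum of the errors, divided by the square root of their total variance, converges in law to $|N(0,1)|$. The same holds for their negatives. Hence

$$\liminf_n\mathbb P\bigl(h\ell_\pm(u_0)\ge x\bigr)\ge\mathbb P\bigl(\sqrt{c_0x}\,|N(0,1)|>x+3x^2/c_0\bigr),$$

and the right side tends to one as $x\to0$. By monotonicity, $\ell_-(u^*)=\ell_+(u^*)\ge\min\{\ell_-(u_0),\ell_+(u_0)\}$. So $h\ell_\pm(u^*)$ is bounded away from zero in probability.

*Length of the maximizing sums.* At $u^*$, any of the partial sums with at most $yh^{-2}$ terms is bounded above by the largest absolute partial sum of those errors, plus $yh^{-2}|u^*-u_0|$. By Doob's inequality, the first quantity has $L^2$ norm at most $\sqrt y/h$. For small $y$, such sums therefore fall short of $\ell_\pm(u^*)$ with probability close to one.

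Let $k_n$ be the smallest length of a maximizing sum on either side, or $1$ if that length is zero. We have shown that $1/k_n=O_P(h^2)$, and that $\ell_\pm(u^*)>0$ with probability tending to one. On this event, evaluating the maximizing sums at $u$ gives $d(u)\ge k_n(u^*-u)$ for $u<u^*$, and $d(u)\le-k_n(u-u^*)$ for $u>u^*$.

On the same event, one maximizer in $\Lambda_n(u^*)$ contains the left neighbor of $S$, and another omits its right neighbor. Their fitted values are thus at least $u^*$ and at most $u^*$, respectively. Monotonicity gives $\hat\theta(S)=u^*$. ∎

*Proof of Theorem 4.* Assume $\gamma\ge\gamma_0>0$. For the other sign, reflect the function $w$ below. Put $\delta_n=\|\Delta\|$, which tends to zero by consistency. Suppose that $\varepsilon_n\delta_n/h^2\to0$ along a subsequence, and work along it.

Choose $N$ so that $\mathbb P(|T-\hat\theta(S)|>N\varepsilon_n)\le\gamma_0/(4e)$ for large $n$. Set

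$$\tau=\max\bigl\{N\varepsilon_n,\ \min(h^2\delta_n^{-1/2},h)\bigr\},\qquad Z=\frac{T-\hat\theta(S)}\tau.$$

Then $\tau=O(h)$, $h^2/\tau\to0$ and $\tau\delta_n/h^2\to0$.

Fix a smooth, compactly supported $w\ge0$ with $|w'|\le1$ and $w'=1$ on $[-1,1]$. Define

$$W_j=\tau^{-2}\int w''\Bigl(\frac{T-u}\tau\Bigr)\Lambda_j(u)\,du.$$

By (7), $W_n=\sum_{i\le n}w((T-\hat\theta(S_i))/\tau)$. Likewise $W_{n+1}\ge0$, and it is a function of $(T,\mathcal B)$. We need two estimates.

First, $\tau(W_{n+1}-W_n)$ is uniformly bounded. Indeed, both terms vanish unless $T$ is within $O(\tau)$ of $[0,1]$, and (8) is at most $|Y-u|$ in absolute value. By Lemma 3, (8) equals $(Y-u)\mathbf 1\{u<\hat\theta(S)\}$ whenever $|u-\hat\theta(S)|\ge1/(k_n-1)$. The remaining values of $u$ contribute $O_P(h^2/\tau)$ to $\tau(W_{n+1}-W_n)$. Integrating by parts,

$$\tau(W_{n+1}-W_n)=-w'(Z)(Y-\hat\theta(S))+\tau w(Z)+o_P(1).\tag{9}$$

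Second, $h^2W_n\mathbf 1\{|Z|\le1\}=O_P(1)$. When $|Z|\le1$, only fitted values within $O(h)$ of $\hat\theta(S)$ contribute to $W_n$, and these lie within $O_P(h)$ of $\theta(S)$. The variable $\theta(S)$ is independent of $\mathcal D$ and has density at most $1/c_0$. For each fixed $x$, the expected number of $i$ with $|\hat\theta(S_i)-\theta(S)|\le xh$ is therefore at most $2x/(c_0h^2)$.

We can thus fix $R$ with $\mathbb P(|Z|\le1,\ h^2W_n\le R)\ge1/2$ for large $n$. Apply Lemma 1 to $g=1-\exp(-h^2W_{n+1}/R)$, and expand about $W_n$. The constant term contributes at most $\delta_n$, and the quadratic remainder is $O(h^4/\tau^2)$. For the linear term, use (9) and the fact that, by consistency,

$$\int(\mathbf 1_{\widehat C}(y)-\beta)(y-\hat\theta(S))\,dP_S(y)=\gamma(S)+o_P(1).$$

Bounded convergence then gives

$$\delta_n\ge\frac{h^2}{R\tau}\Bigl(\mathbb E\bigl[e^{-h^2W_n/R}\,w'(Z)\,\gamma(S)\bigr]-o(1)\Bigr).$$

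The expectation is at least $\gamma_0/(2e)-\mathbb P(|Z|>1)\ge\gamma_0/(4e)$. This contradicts $\tau\delta_n/h^2\to0$. ∎

*Proof of Corollary 1.* By the description of maximizing upper sets, the refitted value is the zero of $d(u)+c-u$. By Lemma 3, it lies within $1/k_n=O_P(h^2)$ of $\hat\theta(S)$.

The set $\widehat C=\{y:p_n(y)>\alpha\}$ is valid. If the stated convergence held, it would be consistent for $C_s=\{y:F_s(y)>\alpha\}$. With $q_s$ an $\alpha$-quantile of $P_s$,

$$\gamma(s)=\mathbb E\bigl[\alpha(Y-q_s)_++\beta(q_s-Y)_+\mid S=s\bigr]\ge\min(\alpha,\beta)\,c_0.$$

Theorem 4 with $\varepsilon_n=h^2$ then gives $\liminf\|\Delta\|>0$, contradicting consistency. ∎

**Remark (attainment at the cube-root scale).** Suppose $Y-\theta(S)$ is independent of $S$ and has a bounded density. Run one-sided Algorithm 1 after rounding the scores to $\lceil1/h\rceil$ equal bins. Then $M\asymp h^{-2}$ outside an event of exponentially small probability, and $T-\hat\theta(S)=O_P(h)$ by Lemma 3. By (6) and DKW, the coverage averaged over the bin is within $O(h)$ of $\beta$ in $L^2$. Within a bin, the conditional distribution functions differ by $O(h)$. Thus $\|\Delta\|=O(h)$, matching Theorem 4 at $\varepsilon_n=h$.

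### A.6 Proof of Theorem 5

**(a)** Use the notation of Appendix A.2, whose Step 1 still applies. Since $b\ge0$, the claim is immediate if $a\ge e^{-18}$. Otherwise fix $a'\in(a,e^{-18})$. Let $x$ have the sign of $\rho$, with $x^2=\log(1/a')/18\ge1$.

By (4) with $c$ large, we can choose deterministic $t_n$ such that, under $Q=Q_{t_n}$ and for large $n$,

$$\mathbb EZ^2\le a',\qquad\mathbb EA^2\le1+a',\qquad\mathbb EB^2\le1+b+o(1).$$

Apply (1) under the i.i.d. law with $dQ'\propto e^{-xh_1/\sqrt m}\,dQ$. Test it against $e^{x\sqrt m(T-\mu)/\sigma}\mathbf 1\{|A|\le2\}$, which is a bounded nonnegative function of $T$. Changing measure back to $Q$ gives

$$\mathbb E_Q\Bigl[(\mathbf 1\{Y_{n+1}\in\widehat C\}-\beta)\,e^{-xh_1(S_{n+1},Y_{n+1})/\sqrt m}\,W\Bigr]\ge0,\qquad W=e^{xZ}\mathbf 1\{|A|\le2\}.$$

In this display, $A$ and $Z$ are computed from the output at the actual test score.

We have $W\le e^{|x|(2+|G|)}$. Since $G$ is a centered sum of $n$ independent terms of size $O(n^{-1/2})$, with variance tending to one, $\mathbb Ee^{rG}\to e^{r^2/2}$ for every $r$. Hence $\mathbb EW^4\le2e^{16x^2}+o(1)$ for each value of the test score.

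For test scores other than $s$, $\mathbb P(|A|\le2)=O(1/n)$. By Hölder's inequality, they contribute $O(n^{-3/4})$. On stratum $s$, expanding the exponential as in Step 2 gives

$$\mathbb E[WB]\ge|x\rho|\,\mathbb EW-o(1).\tag{10}$$

On that stratum, Chebyshev's inequality gives $\mathbb P(|xZ|>1)\le a'x^2=x^2e^{-18x^2}$. Therefore, for large $n$,

$$\mathbb EW\ge e^{-1}\Bigl(1-a'x^2-\frac{1+a'}4\Bigr)\ge\frac1{2e},$$

$$\mathbb EW^2\le e^2+(a'x^2\,\mathbb EW^4)^{1/2}\le e^2+\sqrt2\,|x|e^{-x^2}+o(1)\le9.$$

Applying Cauchy–Schwarz in (10) yields $1+b\ge\rho^2\log(1/a')/(648e^2)$. Let $a'\downarrow a$, and note that $648e^2<5000$.

**(b)** We bound how much conditioning on $T$ can change the law of the sample, in the spirit of the max-information bounds of Dwork et al. (2015). Form $T$ as in Algorithm 1, with noise density

$$\kappa(z)=\frac{1-\eta}{2\sqrt\eta}\mathbf 1\{|z|\le\sqrt\eta\}+\frac\eta2e^{-|z|}.$$

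Then $\mathbb E\zeta^2\le3\eta$, and $\frac\eta2e^{-|z|}\le\kappa(z)\le2\eta^{-1/2}e^{-|z|}$. Put $x_\eta=\sqrt{\log(77\eta^{-3/2})}$. As the threshold, use the $\lceil\beta M+2x_\eta\sqrt M\rceil$-th smallest $V_i$. Return $\mathbb R$ if $M=0$ or if this rank exceeds $M$.

Take any i.i.d. law, and condition on all the scores, with $S_{n+1}=s$ and $M\ge1$. Within the stratum, let $\Gamma=\sqrt M\sup|F_M-F_s|$ and $G_0=\sqrt M(\bar Y-\mu_s)$. Since the responses lie in $[0,1]$, we have $|G_0|\le\Gamma$ and $\mathbb E|G_0|\le1/2$.

Given $\sqrt M(T-\mu_s)=z$, the density of the $M$ responses relative to $P_s^M$ is

$$\frac{\kappa(z-G_0)}{\mathbb E\,\kappa(z-G_0)}\le4\eta^{-3/2}\frac{e^{|G_0|}}{\mathbb Ee^{-|G_0|}}\le4e\,\eta^{-3/2}e^{\Gamma^2/2}.$$

DKW gives $\mathbb Ee^{3\Gamma^2/2}\le7$. Hence $\mathbb E[e^{\Gamma^2}\mid T]\le77\eta^{-3/2}$, and Jensen's inequality gives $\mathbb E[\Gamma\mid T]\le x_\eta$.

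If the rank exceeds $M$, coverage is certain. Otherwise $\widehat C$ is an interval of empirical mass at least $\beta+2x_\eta/\sqrt M$, so

$$P_s(\widehat C)\ge\beta+2(x_\eta-\Gamma)/\sqrt M.$$

Taking expectations given $T$ proves (1).

Under Assumption 1 and its local perturbations, the $V_i$ have no ties. So $\sqrt M|\Delta|\le2x_\eta+2\Gamma+M^{-1/2}$ for large $M$, and DKW gives $\mathbb E\Gamma^2\le1$. The two risk bounds and consistency now follow as in Appendix A.4. ∎
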